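# Initialization as a Dither: Optimal Initialization for Magnitude Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude pruning is sensitive to how a network is initialized. Li, Sattar, Thrampoulidis and Oymak demonstrated this and asked which initialization of a deep network is best for pruning. We give an explicit, data-independent answer. A few weights are placed in a thin band around the future pruning threshold, where they act as a dither. Training decides which of them survive, and the survivors reproduce the dense learned update.

For an $m\times m$ layer pruned to $km$ weights, the spectral error is $O(k^{-1/4})$, simultaneously for all updates with nuclear norm $O(1)$ and entries $O(1/m)$. No initialization, combined with any entrywise importance score, has a better rate. Consequently, in the feature-learning scaling, ReLU networks of any fixed depth trained by Adam can be pruned from $m^2$ to $O(m\log m)$ weights per layer with vanishing error on every input. Pruning is one-shot and uses no retraining or rescaling. For continuously differentiable activations, the pruned network also converges to the function that the dense network learns from He initialization. In contrast, pruning the He-initialized network to a small constant density destroys its output.

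## 1 Introduction

The simplest way to compress a trained network is to delete its smallest weights [3]. This procedure, magnitude-based pruning (MP), faces a basic obstacle in wide networks. The entries of an $m\times m$ hidden layer start at size $m^{-1/2}$, and in the feature-learning regime they move by about $m^{-1}$ [20]. Thus magnitudes mostly reflect the initialization, while what was learned is spread thinly over all $m^2$ entries. Keeping a small fraction of the entries would seem to discard almost all of it.

Li, Sattar, Thrampoulidis and Oymak [1] showed that two initializations computing the same function can behave very differently under MP, and that Hessian-based pruning (HP) [4] is more robust. They closed by asking for the initialization of a deep network that makes pruning work best. We formulate this as a minimax problem for each layer, solve it up to constants, and apply the solution to trained networks.

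**Contributions:** Our starting point is that the *mask* can store the learned update even when the surviving values do not. A suitable initialization makes the mask store it without bias.

- **An optimal initialization for pruning.** We add to any sparse matrix the top slice of a uniform random matrix. From this initialization, MP with $O(k)$ weights per row has error $O(k^{-1/4})$ uniformly over a large class of updates (Theorem 3.3). The update may depend on the initialization in any way. A matching lower bound holds for every initialization and every entrywise importance score, even if the surviving weights are then modified (Theorem 3.4).

- **Lossless pruning of trained deep networks.** We obtain pruning guarantees with no dependence on the width, valid simultaneously for all datasets and test inputs (Theorem 4.1). The mask alone, applied to the *initial* weights, satisfies the same guarantee. The new initialization does not change the function learned in the wide limit (Theorem 4.2), whereas He initialization [23] fails under pruning (Proposition 4.3).

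### 1.1 Related work

**Neural network pruning:** The formulas of [1] for linear models were put on a rigorous footing in [2]. For deep networks with i.i.d. weights, Koyuncu [5] computes the distortion caused by MP at a fixed density. Heavy-tailed weights are known to be compressible [6, 7]. The closest guarantee for trained networks that we know of is by Wan et al. [8]. They make a network with one hidden layer compressible by injecting heavy-tailed noise into SGD, and they bound the relative error of the weights. We leave the optimizer unchanged, allow any depth, control the output, and prove a converse.

Lottery tickets [9] require retraining. Zhou et al. [10] observed that a mask found by training gives nontrivial accuracy on the initial weights, and [11] proves that good masks exist in random networks. Under our initialization, MP finds such a mask.

**Dithering and sparsification:** Using a uniform dither to remove the bias of a quantizer is classical [12]. Guarantees that hold for many signals with a single dither appear in quantized compressed sensing [13]. Random sampling with rescaling gives sparse approximations of matrices [17] and is used on fine-tuning updates [18]. So the existence of a sparse approximation is not new. Our result is that ordinary deterministic MP produces one, at the optimal uniform rate, if the initialization is chosen well. The proof draws on the softening of discontinuous maps in [14], on contraction over a nuclear norm ball as in [15], and on a light/heavy splitting in the spirit of [16].

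**Wide networks:** Sparse initialization was used for optimization in [19]. We adopt the feature-learning scaling and entrywise optimizers of [20, 21], and we use the universality theorem of [22].

Section 2 formulates the problem. Section 3 solves it for one layer, Section 4 treats deep networks, and Section 5 discusses what remains open. The proofs of the main results are in the appendices.

## 2 Problem Setup

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|A\|_0$ for the number of nonzero entries. $J$ is the $m\times m$ all-ones matrix and $\odot$ is the entrywise product. For $u\in\mathbb R^m$, set $|u|_m=\|u\|_2/\sqrt m$. Scalar functions act entrywise. Constants $C$ may change from line to line, and they are absolute in Sections 2 and 3.

Hard thresholding is $H_t(w)=w\mathbf 1\{|w|>t\}$. The MP operator $\Pi_s$ keeps the $s$ entries of largest magnitude and zeroes the rest. Ties are broken by a fixed order of the positions.

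A trained layer has the form $W=W_0+\Delta$. In the feature-learning scaling, SGD builds $\Delta$ from outer products $gh^T/m$ of backward and forward signals. If these signals have entries bounded by one and the step sizes sum to $R$, then $\Delta$ lies in
$$\mathcal C_R=\{\Delta:\ \|\Delta\|_*\le R,\ \max_{i,j}|\Delta_{ij}|\le R/m\},$$
whatever the number of samples or steps. The initialization is chosen before the data are seen, so we judge it by its worst case over this set.

**Definition 2.1 (Pruning distortion).** The distortion of an initialization $W_0$ at sparsity $s$ is
$$\mathcal D_{s,R}(W_0)=\sup_{\Delta\in\mathcal C_R}\|\Pi_s(W_0+\Delta)-(W_0+\Delta)\|.$$

Adam transforms gradients nonlinearly, so we also need a more flexible measure of complexity.

**Definition 2.2 (Size).** Let $\Xi_k$ have i.i.d. entries equal to $1$ and $-1$ with probability $k/(2m)$ each, and zero otherwise. For a bounded set $\mathcal C\subset\mathbb R^{m\times m}$, define
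$$\operatorname{size}(\mathcal C)=\max\Big\{\sup_{\Delta\in\mathcal C}\|\Delta\|_F,\ \sup_{\log m\le k\le m}\frac1{\sqrt k}\,\mathbb E\sup_{\Delta\in\mathcal C}\langle\Xi_k,\Delta\rangle\Big\}.$$

Size is homogeneous, invariant under negation, and subadditive under sums of sets.

**Lemma 2.3.** Let $\varphi:\mathbb R^T\to\mathbb R$ be $K$-Lipschitz with $\varphi(0)=0$. The set
$$\{\varphi(\Gamma_1,\dots,\Gamma_T)/m:\ \|\Gamma_\tau\|_*\le Rm\text{ for all }\tau\}$$
has size at most $CKTR$. In particular, $\operatorname{size}(\mathcal C_R)\le CR$.

## 3 Optimal Initialization for a Single Layer

The initialization has two parts. A sparse backbone carries the signal at the start of training, and a much smaller dither records the update.

**Definition 3.1 (Dithered initialization).** Fix $0<k\le m/2$ and $B>0$. Set $q=k/m$ and $a=8B/k$. A *backbone* is a matrix $A$ with at most $m^2/2$ nonzero entries, each of magnitude at least $2a$. The choice $A=0$ is allowed. At each of the $N$ positions where $A$ vanishes, independently set
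$$D_{ij}=H_{(1-q)a}(\xi_{ij}),\qquad \xi_{ij}\sim\mathrm{Unif}[-a,a].$$
Set $D_{ij}=0$ elsewhere. The initialization and its target sparsity are
$$W_0=A+D,\qquad s=\|A\|_0+\lfloor qN/2\rfloor .$$

All $m^2$ weights are trained, including those that start at zero. Put
$$\beta=B/m,\qquad t_0=a-4\beta .$$
Since $qa=8\beta$, the nonzero dither magnitudes fill the band $[t_0-4\beta,\,t_0+4\beta]$, and pruning keeps about half of them. Note also that $\beta\le a/16$. The next lemma explains the design.

**Lemma 3.2 (Thresholding becomes unbiased).** If $A_{ij}=0$, $|\delta|\le\beta$ and $|t-t_0|\le3\beta$, then $\mathbb E\,H_t(D_{ij}+\delta)=\delta$.

**Proof.** If $|\xi_{ij}|\le a-8\beta$, both $|\xi_{ij}+\delta|$ and $|\delta|$ are at most $t$. Hence $H_t(D_{ij}+\delta)=H_t(\xi_{ij}+\delta)$ in all cases. Since $t+|\delta|\le a$, the variable $\xi_{ij}+\delta$ has constant density on $[-t,t]$. The part removed by thresholding therefore has mean zero. ∎

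In words, a positive update lifts some positive dither weights above the threshold and pushes some negative ones below it. On average, this replaces exactly what pruning deletes.

The lemma cannot be applied directly, because both $\Delta$ and the threshold depend on $D$. Our main result handles this dependence. Let $\Delta^{\rm tail}$ be the matrix that keeps only the entries of $\Delta$ of magnitude at least $B/m$.

**Theorem 3.3 (One dither serves all updates).** Let $C\log m\le k\le m/2$, and fix a set $\mathcal C$ with $\operatorname{size}(\mathcal C)\le B/100$. With probability at least $1-C/m$ over $D$, every $\Delta\in\mathcal C$ satisfies
$$\Pi_s(W_0+\Delta)=W_0+\Delta+E_1+E_2, \tag{3.1}$$
where
$$\|E_1\|\le CBk^{-1/4}\qquad\text{and}\qquad |E_2|\le C|\Delta^{\rm tail}|\ \text{ entrywise}.$$
Suppose in addition that $k\le m^{4/5}$ and that $A$ has at most $k$ nonzero entries in each row and column. Then the same decomposition holds with $M\odot W_0$ on the left of (3.1), where $M$ is the $0/1$ mask selected by $\Pi_s(W_0+\Delta)$.

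The theorem assumes nothing about the architecture or the training algorithm beyond $\Delta\in\mathcal C$. Taking $A=0$ and measuring weights relative to a pretrained matrix gives the same guarantee for Init-Pruning in the sense of [1], with that matrix as the reference.

### 3.1 No Initialization or Importance Score Does Better

An *entrywise rule* fixes functions $\mathcal I_{ij}:\mathbb R\to\mathbb R$ and retains the $s$ positions with the largest scores $\mathcal I_{ij}(W_{ij})$. Its output $\Pi(W)$ may be any function of the retained positions and values. The rule may depend on $W_0$. Examples are MP, HP with a fixed Hessian diagonal, pruning by distance from initialization, and any fixed mask followed by rescaling.

**Theorem 3.4 (Converse).** Let $1\le k\le m/4$ and $1\le s\le km$. For every $W_0$ and every entrywise rule $\Pi$, some $\Delta\in\mathcal C_R$ satisfies
$$\|\Pi(W_0+\Delta)-(W_0+\Delta)\|\ge \frac{R}{20}\,k^{-1/4}.$$

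Now apply Theorem 3.3 with $A=0$, $k=2s/m$, and $B$ a large constant multiple of $R$. The tail then vanishes on $\mathcal C_R$, and the two theorems determine the minimax rate.

**Corollary 3.5 (Optimal initialization).** For $Cm\log m\le s\le m^2/4$,
$$\frac R{20}\Big(\frac ms\Big)^{1/4}\ \le\ \inf_{W_0}\mathcal D_{s,R}(W_0)\ \le\ CR\Big(\frac ms\Big)^{1/4}.$$
The dithered initialization attains the upper bound with probability at least $1-C/m$.

Thus, once the initialization is chosen well, no entrywise importance score improves on magnitude by more than a constant in the worst case. Fresh randomness drawn after training can achieve $k^{-1/2}$ for one given update [17]. The exponent $1/4$ is the exact price of serving all updates at once.

## 4 Lossless Pruning of Deep Nets

For inputs $x\in\mathbb R^d$ with $\|x\|_2\le1$, consider the network
$$z^0=Ux,\qquad h^l=\sigma(z^l),\qquad z^l=W^lh^{l-1}\ \ (1\le l\le L),\qquad f(x)=\frac{v^Th^L}{m}.$$
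The entries of $U\in\mathbb R^{m\times d}$ and $v\in\mathbb R^m$ start i.i.d. $\mathcal N(0,1)$. The activation is $K$-Lipschitz with $|\sigma(0)|\le K$. At a kink, $\sigma'$ takes a fixed value in $[-K,K]$.

**Training:** The loss derivative $\chi=\partial_f\ell(f(x),y)$ is assumed continuous in $f$, with $|\chi|\le K(1+|f|)$. This includes the logistic loss and the square loss with bounded labels. Backpropagation computes
$$g^L=\chi\,\sigma'(z^L)\odot v,\qquad g^{l-1}=\sigma'(z^{l-1})\odot (W^l)^Tg^l .$$
After multiplication by $m$, the gradients for $U$, $W^l$ and $v$ are $g^0x^T$, $g^l(h^{l-1})^T$ and $\chi h^L$. Let $\Gamma_\tau$ denote their averages over the batch at step $\tau$. We run $T$ steps of the form
$$W^l_\tau=W^l_0+\frac1m\,\varphi^l_\tau(\Gamma^l_0,\dots,\Gamma^l_{\tau-1}). \tag{4.1}$$
The layers $U$ and $v$ follow the same formula without the factor $1/m$. Each update map $\varphi$ is $K$-Lipschitz and vanishes at zero.

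This is the feature-learning scaling of [20, 21]. SGD and momentum have linear update maps. Each step of Adam is a linear form divided by $\epsilon$ plus a norm, so its update maps are Lipschitz and *bounded*. The maps may differ between layers, which also covers the $\lambda$-rescaled ReLU networks of [1] for fixed $\lambda$.

**Initialization and pruning:** Let $k$ divide $m$. Each backbone $A^l$ is block diagonal, with $k\times k$ blocks of independent uniformly signed entries $\pm\sqrt{2/k}$. We set $W_0^l=A^l+D^l$ as in Definition 3.1, independently across layers.

After training, we replace each $W_T^l$ by $\Pi_s(W^l_T)$, which leaves $s\le 3km/2$ weights per hidden layer. The $O(m)$ weights in $U$ and $v$ are kept. Write $f$ for the trained dense network and $\tilde f$ for the pruned one. In this section, $C$ may depend on $L,T,d$ and $K$.

**Theorem 4.1 (Lossless pruning).** Let $C\log m\le k\le m/2$ and $C\le B\le k^{1/4}$. With probability at least $1-C/m$ over the initialization, simultaneously for all sequences of batches of any size,
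$$\sup_{\|x\|_2\le1}|\tilde f(x)-f(x)|\le
\begin{cases}
CBk^{-1/4}&\text{if the update maps are bounded by }K,\\[2pt]
C\big(Bk^{-1/4}+B^{-1/2}\big)&\text{if }|\sigma|\le K.
\end{cases}$$
If $k\le m^{4/5}$, the same bounds hold after the surviving hidden weights are reset to their initial values.

The first case covers ReLU with Adam, and the second covers tanh or clipped ReLU with SGD. The choice $B=k^{1/6}$ needs no knowledge of the training problem and gives error $O(k^{-1/12})$ in both cases. Taking $k$ of order $\log m$, the error vanishes with only $O(m\log m)$ weights per layer. In the language of [1], the removed weights have vanishing natural importance under every test distribution.

Such a guarantee would be of little use if the initialization harmed learning. We therefore compare with *He initialization*, in which the entries of $W^l_0$ are i.i.d. $\mathcal N(0,2/m)$.

**Theorem 4.2 (The learned function is unchanged).** Fix finite batches, any update maps as in (4.1), and a test input $x$. Let $\sigma$ be continuously differentiable. Let $m\to\infty$ with $C\log m\le k\le m/2$, $B\to\infty$ and $B=o(k^{1/4})$. The outputs at $x$ of the following networks converge in probability to the same constant:

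1. the dense network trained from He initialization;
2. the dense network trained from the dithered initialization;
3. the pruned version of the second network.

The conclusion also holds for ReLU under one additional hypothesis: in the He-initialized run, each pre-activation vector $z$ computed in training satisfies
$$\lim_{\rho\downarrow0}\limsup_{m\to\infty}\ \frac1m\sum_i\mathbb P(|z_i|\le\rho)=0. \tag{4.2}$$

Finally, we show that the He-initialized network cannot itself be pruned in this way.

**Proposition 4.3 (Standard initializations).** Fix $q\in(0,1)$ and $R>0$, and let $s=\lfloor qm^2\rfloor$. Let $\sqrt m\,W_0$ have i.i.d. entries with finite variance and a fixed even density $p$. Let $\omega$ satisfy $\int_{|r|>\omega}p=q$, and suppose that $p$ is positive and Lipschitz near $\omega$. Let $\mathcal C$ have size at most $R$ and entries bounded by $R/m$. With probability tending to one,
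$$\sup_{\Delta\in\mathcal C}\big\|\Pi_s(W_0+\Delta)-H_{\omega/\sqrt m}(W_0)-b\Delta\big\|=O(m^{-1/8}),\qquad b=q+2\omega p(\omega).$$
In particular, suppose that a He-initialized network with $\sigma(0)=0$ is trained with update maps bounded by $K$ and pruned to density $q$. Then $\sup_x|\tilde f(x)|\le Cb^{L/2}$ with probability tending to one. Here $C$ does not depend on $q$, and $b\to0$ as $q\to0$.

For a uniform density, $b=1$ at every $q$. This is the property that Definition 3.1 exploits.

As an example, take a GELU network trained by Adam. The two initializations lead to the same dense function in the wide limit. One of the two networks can be pruned to density $O(\log m/m)$ with vanishing error, while the other outputs nearly zero at a small constant density.

## 5 Conclusion

We determined the minimax distortion of magnitude pruning over all initializations of a layer. An explicit dither attains it, and it makes one-shot pruning of trained deep networks asymptotically lossless.

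The results have several limits. The target sparsity must be chosen at initialization. The constants in Section 4 depend on the depth and the number of steps, and we have not tested the method at practical widths. The converse concerns the worst update of one layer, so gradient training on a particular dataset may enjoy a faster rate. It would be interesting to determine that rate, to remove hypothesis (4.2) for ReLU, and to find analogous initializations for structured pruning.

## Organization of the Supplementary Material

1. Appendix A states standard tools, proves Lemma 2.3, and establishes a uniform bound for random monotone maps.
2. Appendix B proves Theorems 3.3 and 3.4.
3. Appendix C proves Theorems 4.1 and 4.2.
4. Appendix D proves Proposition 4.3.

## A A Uniform Bound for Random Monotone Maps

### A.1 Technical Background

**(F1) Random matrices [24].** Let $X\in\mathbb R^{m\times m}$ have independent centered entries bounded by one. Suppose the variances in each row and column sum to at most $k$, where $k\ge\log m$. Then $\mathbb E\|X\|\le C\sqrt k$ and $\mathbb P(\|X\|>C\sqrt k)\le1/m$.

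**(F2) Contraction [25, 26].** Let $\varepsilon_i$ and $\varepsilon_{i\tau}$ be independent signs. If each $\psi_i:\mathbb R\to\mathbb R$ is $K_i$-Lipschitz, then over any bounded set of vectors $y$,
$$\mathbb E\sup_y\sum_i\varepsilon_i\psi_i(y_i)\le\mathbb E\sup_y\sum_i\varepsilon_iK_iy_i .$$
For $K$-Lipschitz maps $\psi_i:\mathbb R^T\to\mathbb R$, the left side is at most $\sqrt2K\,\mathbb E\sup_y\sum_{i,\tau}\varepsilon_{i\tau}y_{i\tau}$.

**(F3) Talagrand's inequality [27].** Let $Z=\sup_\psi\sum_i\psi_i(X_i)$, with independent $X_i$ and a countable family of $\psi$. Suppose the summands are centered and bounded by $M$, with total variance at most $V$ for each $\psi$. Then for $r>0$,
$$\mathbb P\big(Z>2\mathbb EZ+C\sqrt{Vr}+CMr\big)\le e^{-r}.$$

**Proof of Lemma 2.3.** The Frobenius norm of each element is at most $K\sqrt TR$. Condition on the support of $\Xi_k$ and apply the vector form of (F2) on that support. By duality of the nuclear and spectral norms, the expected supremum is at most $\sqrt2KTR\,\mathbb E\|\Xi_k\|$. Now apply (F1). ∎

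### A.2 The Uniform Bound

**Lemma A.1.** Let $\log m\le k\le m$ and $q=k/m$. Let $F_{ij}:\mathbb R\to[-1,1]$ be independent random nondecreasing functions. Suppose that $\mathbb P(F_{ij}\not\equiv0)\le q$ and that $\bar F_{ij}(y)=\mathbb EF_{ij}(y)$ is $q$-Lipschitz. If $\operatorname{size}(\mathcal Y)\le5m$, then with probability at least $1-C/m$,
$$\sup_{Y\in\mathcal Y}\|F(Y)-\bar F(Y)\|\le Ck^{3/4},$$
where $F(Y)$ has entries $F_{ij}(Y_{ij})$.

**Proof.** Enlarge the probability space to obtain $G_{ij}\sim\mathrm{Bernoulli}(q)$ such that $|F_{ij}|\le G_{ij}$ and the pairs $(F_{ij},G_{ij})$ are independent. By (F1), $\|G-qJ\|\le C\sqrt k$ with probability at least $1-1/m$.

Take a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of a matrix $X$ is at most twice the maximum of $u^TXx$ over pairs in the net. Fix such a pair $(u,x)$.

**Step 1: Large coordinates.** Let $I=\{i:\sqrt m|u_i|>k^{1/4}\}$, so that $|I|\le m/\sqrt k$. Define $I'$ from $x$ in the same way. Since $|F_{ij}-\bar F_{ij}|\le G_{ij}+q$, for every $Y$ the terms with $i\in I$ contribute at most
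$$\sum_{i\in I}\sum_j|u_i||x_j|(G_{ij}+q)\le\|G-qJ\|+2q\sqrt{|I|m}\le Ck^{3/4}.$$
The same holds for the terms with $j\in I'$.

For the remaining terms, set $w_{ij}=mu_ix_j\mathbf 1\{i\notin I,\,j\notin I'\}$. Then $|w_{ij}|\le\sqrt k$ and $\sum w_{ij}^2\le m^2$. There are at most $81^m$ pairs $(u,x)$, so it suffices to prove that, with probability at least $1-e^{-6m}$,
$$\sup_{Y\in\mathcal Y}\sum_{i,j}w_{ij}\big(F_{ij}(Y_{ij})-\bar F_{ij}(Y_{ij})\big)\le Cmk^{3/4}. \tag{A.1}$$

**Step 2: Smoothing at a scale proportional to the weight.** Set $\gamma=k^{-1/4}$ and define the oriented integral
$$\Phi_{ij}(y)=\frac1\gamma\int_0^{\gamma w_{ij}}F_{ij}(y+r)\,dr .$$
Monotonicity gives $\Phi_{ij}(y)\ge w_{ij}F_{ij}(y)$ for either sign of $w_{ij}$. Also, $|\Phi_{ij}|\le|w_{ij}|G_{ij}$ and $\Phi_{ij}$ is $(2G_{ij}/\gamma)$-Lipschitz. Since $\bar F_{ij}$ is $q$-Lipschitz,
$$\mathbb E\Phi_{ij}(y)\le w_{ij}\bar F_{ij}(y)+q\gamma w_{ij}^2/2 .$$
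Hence the left side of (A.1) is at most $Z+mk^{3/4}/2$, where
$$Z=\sup_{Y\in\mathcal Y}\sum_{i,j}\big(\Phi_{ij}(Y_{ij})-\mathbb E\Phi_{ij}(Y_{ij})\big).$$
By continuity, this supremum may be taken over a countable set.

**Step 3: Concentration.** Symmetrization and (F2) give
$$\mathbb EZ\le\frac4\gamma\,\mathbb E\sup_{Y\in\mathcal Y}\sum_{i,j}\varepsilon_{ij}G_{ij}Y_{ij}\le\frac4\gamma\cdot5m\sqrt k=20mk^{3/4}.$$
The summands of $Z$ are bounded by $2\sqrt k$ and have total variance at most $q\sum w_{ij}^2\le km$. By (F3) with $r=6m$, we have $Z\le40mk^{3/4}+Cm\sqrt k$ with probability at least $1-e^{-6m}$. This proves (A.1). ∎

## B Optimal Initialization

### B.1 Proof of Theorem 3.3

To handle ties later, let $\mathcal C'$ be the sum of $\mathcal C$ and a small Frobenius ball. Choose its radius so that $\operatorname{size}(\mathcal C')\le B/50$.

**Step 1: The good event.** The set $\{rJ:|r|\le3\}$ has size $3m$. Hence both sets
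$$\mathcal Y^\pm=\{(\pm\Delta-\theta J)/\beta:\ \Delta\in\mathcal C',\ |\theta|\le3\beta\}$$
have size at most $5m$. Suppressing the index $ij$, define
$$\begin{aligned}
P^\pm(y)&=\mathbf 1\{\pm D>0\}\,\mathbf 1\{|D|+\beta y>t_0\},\\
Q^\pm(y)&=\mathbf 1\{\pm D>0\}\,\min\{1,\ (|D|+\beta y-t_0)_+/(8\beta)\},\\
V(y)&=\mathbf 1\{D\ne0\}\,\min\{1,y_+\}.
\end{aligned}$$
These functions are nondecreasing and vanish when $D=0$. The density of $D$ on its two bands is $1/(2a)$, and $\beta/(2a)=q/16$. So all their means are $q$-Lipschitz. With probability at least $1-C/m$, the following statements hold.

- The conclusion of Lemma A.1 holds for all five families, on both $\mathcal Y^+$ and $\mathcal Y^-$.
- By (F1), $\|D\|\le Ca\sqrt k$, and the $0/1$ support matrix of $D$ has norm at most $Ck$.
- At most $5qN/16$ entries have $|D|>t_0+2\beta$, and at least $11qN/16$ have $|D|>t_0-2\beta$.

The last statement follows from Chebyshev's inequality, since the two counts are binomial with means $qN/4$ and $3qN/4$, and $qN\ge km/2$. The rest of the proof is deterministic on this event.

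**Step 2: The threshold falls inside the band.** Fix $\Delta\in\mathcal C'$ and let $W=W_0+\Delta$. Let $n_1$ count the positions with $D\neq0$ and $|\Delta|>\beta$. The entries of a matrix $X$ sum to at most $m\|X\|$. Using also $\sum|\Delta_{ij}|\le m\|\Delta\|_F$, we get
$$n_1\le\sum_{i,j}\sum_\pm V_{ij}(\pm\Delta_{ij}/\beta)\le\frac q\beta\sum_{i,j}|\Delta_{ij}|+Cmk^{3/4}\le\frac{km}{50}+Cmk^{3/4}.$$
Let $n_2$ count all positions with $|\Delta|>t_0$. Since $t_0\ge4B/k$, we have $n_2\le\|\Delta\|_F^2/t_0^2\le k^2/40000$. For $k$ above an absolute constant, it follows that
$$n_1+n_2\le km/32\le qN/16.$$

An entry with $|W|>t_0+3\beta$ lies in the backbone, has $|D|>t_0+2\beta$, or is counted by $n_1+n_2$. Conversely, backbone entries and entries with $|D|>t_0-2\beta$ have $|W|>t_0-3\beta$, unless they are counted by $n_1+n_2$. Therefore
$$\#\{|W|>t_0+3\beta\}\le\|A\|_0+\tfrac38qN<s<\|A\|_0+\tfrac58qN\le\#\{|W|>t_0-3\beta\}.$$
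So the $(s+1)$-th largest magnitude is $t=t_0+\theta$ with $|\theta|\le3\beta$. In particular, $a/2\le t\le a$. Assume for now that the $s$-th largest magnitude exceeds $t$, so that $\Pi_s(W)=H_t(W)$.

**Step 3: Decomposing the error.** Put $Y^\pm=(\pm\Delta-\theta J)/\beta$ and
$$S=\sum_\pm\pm\big[\,tP^\pm(Y^\pm)+8\beta Q^\pm(Y^\pm)\,\big].$$
Let $\bar S$ be the same expression with $P^\pm,Q^\pm$ replaced by their mean functions. Then $H_t(W)-W=E_1+E_2$, where
$$E_1=S-\bar S-D,\qquad E_2=H_t(W)-A-\Delta-S+\bar S .$$
Step 1 gives $\|E_1\|\le Cak^{3/4}\le CBk^{-1/4}$. We bound $E_2$ at a single position, writing $\delta$ for the entry of $\Delta$.

*Backbone positions.* Here $S=\bar S=0$, so $E_2=0$ unless $|A+\delta|\le t$. In that case $|\delta|\ge a>\beta$ and $|E_2|\le t\le|\delta|$.

*Other positions with $|\delta|\le\beta$.* If $D=0$, then $S=H_t(\delta)=0$. If $D>0$, then
$$S=t\mathbf 1\{D+\delta>t\}+\min\{8\beta,(D+\delta-t)_+\}. \tag{B.1}$$
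Since $0<D+\delta\le t+8\beta$, this equals $H_t(D+\delta)$. The case $D<0$ is symmetric. The identity $S=H_t(D+\delta)$ thus holds for every possible value of $D$, so Lemma 3.2 gives $\bar S=\delta$. Hence $E_2=0$.

*Other positions with $|\delta|>\beta$.* We have $|S|\le2a\mathbf 1\{D\ne0\}$, so $|\bar S|\le2aq=16\beta$. If $|\delta|\ge t$, then
$$|H_t(D+\delta)-S|\le3a+|\delta|\le7|\delta|.$$
Suppose instead that $|\delta|<t$. For $D=0$, both $H_t(D+\delta)$ and $S$ vanish. For $D>0$, we have $D+\delta>-t$, and by (B.1) their difference is $(D+\delta-t-8\beta)_+\le|\delta|$. The case $D<0$ is symmetric. In all cases $|E_2|\le24|\delta|$.

**Step 4: Ties and resetting.** If $\Delta\in\mathcal C$ produces a tie at the threshold, replace it by $\Delta+\epsilon\Pi_s(W)$. For small $\epsilon>0$, this lies in $\mathcal C'$, selects the same mask, and has no tie at the threshold. Let $\epsilon\downarrow0$ along a sequence on which $E_1$ and $E_2$ converge. The bounds persist because $\Delta^{\rm tail}$ is defined with a non-strict inequality.

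Finally, $M\odot W_0=\Pi_s(W)-M\odot\Delta$. Absorb $M\odot\Delta^{\rm tail}$ into $E_2$. A surviving entry with $|\delta|<\beta$ must lie in the support of $W_0$, whose $0/1$ matrix has norm at most $Ck$. So the rest of $M\odot\Delta$ has norm at most $C\beta k=CBk/m$. This is at most $CBk^{-1/4}$ when $k\le m^{4/5}$. ∎

### B.2 Proof of Theorem 3.4

We construct two distant updates with the same pruned output. Set $\alpha=R/(5m)$, $\Delta^0=0$ and $\Delta^1=\alpha J$. Let $S_0$ and $S_1$ be the sets retained from $W_0+\Delta^0$ and $W_0+\Delta^1$.

The *key* of an entry is the pair (score, position), ordered as the rule orders it. Choose $e\in\{0,1\}$ so that the smallest retained key in run $e$ is at least that in run $1-e$. At any position outside $S_0\cup S_1$, the keys from both runs are then below every retained key of run $e$. So we may switch any such positions from $\Delta^e$ to $\Delta^{1-e}$ without changing the output of run $e$.

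Let $r=\lceil m/\sqrt k\rceil\le2m/\sqrt k$. The $r$ rows containing the fewest elements of $S_0\cup S_1$ contain at most $2kr$ of them. Let $Z$ be the $0/1$ matrix of all other positions in these rows. Switching these positions gives an update $\Delta'=\Delta^e\pm\alpha Z$ with entries in $\{0,\alpha\}$.

The matrix $Z$ is an all-ones $r\times m$ block minus a $0/1$ matrix of rank at most $r$ with at most $2kr$ ones. Hence
$$\|Z\|_*\le\sqrt{rm}+\sqrt r\sqrt{2kr}\le4m.$$
It follows that $\Delta^e,\Delta'\in\mathcal C_R$. Testing $Z$ on the normalized indicator of the $r$ rows and the normalized all-ones vector gives
$$\|\Delta'-\Delta^e\|\ge\alpha\,\frac{rm-2kr}{\sqrt{rm}}\ge\frac\alpha2\sqrt{rm}\ge\frac R{10}k^{-1/4}.$$
The two updates have the same output, so one of them has error at least half this distance. ∎

## C Proofs for Deep Networks

### C.1 Proof of Theorem 4.1

For large $k$, the condition $B\le k^{1/4}$ implies $\sqrt{2/k}\ge2a$, so each $A^l$ is a backbone. By (F1) and Chebyshev's inequality, the quantities
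$$\|U\|_F/\sqrt m,\qquad |v|_m,\qquad \|W^1\|,\dots,\|W^L\| \tag{C.1}$$
are at most $C$ at initialization, with probability at least $1-C/m$.

Suppose they are bounded by a constant up to step $\tau$. Then so are $|h^l|_m$, $|g^l|_m$ and $|\chi|$ on every example. Hence $\|\Gamma_\tau^l\|_*\le Cm$, and the normalized gradients of $U$ and $v$ have Frobenius norm at most $C\sqrt m$. The update maps are Lipschitz and vanish at zero, so (C.1) is bounded at step $\tau+1$ as well.

By induction and Lemma 2.3, for all choices of batches the updates $\Delta^l=W^l_T-W^l_0$ lie in one deterministic set of size at most $C$. This constant does not depend on $B$, $k$ or $m$. So for $B$ large enough, Theorem 3.3 applies to every layer, conditionally on its backbone.

Let $\tilde h^l$ denote the pruned activations and put $e_l=|\tilde h^l-h^l|_m$. Then $e_0=0$ and
$$\tilde z^l-z^l=W_T^l(\tilde h^{l-1}-h^{l-1})+E_1\tilde h^{l-1}+E_2\tilde h^{l-1}. \tag{C.2}$$

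If the update maps are bounded by $K<B$, then $E_2=0$. Induction on $l$ gives $e_l\le CBk^{-1/4}$.

If $|\sigma|\le K$, the last term of (C.2) changes coordinate $i$ of the activation by at most $C\min\{1,|(E_2\tilde h^{l-1})_i|\}$. The squared $|\cdot|_m$ norm of this change is at most
$$\frac Cm\sum_{i,j}|\Delta^{\rm tail}_{ij}|\le\frac Cm\cdot\frac{\|\Delta^l\|_F^2}{B/m}\le\frac CB .$$
Thus $e_l\le C(e_{l-1}+Bk^{-1/4}+B^{-1/2})$.

In both cases, $|\tilde f(x)-f(x)|\le|v_T|_m\,e_L$ gives the claimed bound. The statement about resetting follows in the same way from the second part of Theorem 3.3. ∎

### C.2 Proof of Theorem 4.2

**Step 1: The backbone behaves like a Gaussian matrix.** A *simple program* starts from $v_0$ and the columns of $U_0$ and performs a fixed finite list of operations. Each operation either multiplies a vector by one of $L$ matrices or its transpose, or applies a smooth function coordinatewise to earlier vectors. These functions and all their derivatives must be polynomially bounded.

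We use the following case of the master theorem of [22]. Suppose the matrices have independent centered entries with variance $2/m$ and $r$-th absolute moments at most $C_rm^{-r/2}$ for all $r$. Then the coordinate average of each vector in a simple program converges in $L^1$ to a constant, and this constant is the same as for Gaussian matrices.

Now run a simple program with the backbones $A^l$. It splits into $m/k$ identically distributed copies of the same program at width $k$, with i.i.d. entries $\pm\sqrt{2/k}$. A coordinate average is the mean of the block averages. Since $k\to\infty$, it converges in $L^1$ to the Gaussian limit.

**Step 2: Regular vectors and scalars.** We follow the He run and the dithered run together. Simple programs use the Gaussian matrices in the first run and the backbones in the second.

Call a vector $u$ *regular* if, for every $\epsilon>0$, there is one simple program whose output $\bar u$ satisfies $\mathbb P(|u-\bar u|_m>\epsilon)\to0$ in both runs. Regularity is preserved under approximation in this sense. Call a scalar *regular* if it converges in probability to the same constant in both runs. The following properties hold.

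*(a) Tails.* If $u$ is regular and $\epsilon>0$, there is $M$ such that $\mathbb P(|u\mathbf 1\{|u|>M\}|_m>\epsilon)\to0$. Indeed, coordinatewise,
$$|u|\mathbf 1\{|u|>M\}\le2|u-\bar u|+2|\bar u|\mathbf 1\{|\bar u|>M/2\},$$
and the average of $\bar u_i^4$ converges to a constant.

*(b) Inner products.* If $u$ and $w$ are regular, then $u^Tw/m$ is regular. For each $\epsilon\le1$, it lies within $O(\epsilon)$ of the limit of $\bar u^T\bar w/m$ with probability tending to one in both runs. These limits therefore converge as $\epsilon\to0$. Continuous functions of regular scalars are regular, as are linear combinations of regular vectors with regular coefficients.

*(c) Initial matrices.* If $u$ is regular, so are $W_0^lu$ and $(W^l_0)^Tu$. In the dithered run,
$$|W_0^lu-A^l\bar u|_m\le\|W_0^l\|\,|u-\bar u|_m+\|D^l\|\,|\bar u|_m .$$
With probability tending to one, $\|W_0^l\|\le C$ and $\|D^l\|\le CB/\sqrt k\to0$. The He run is the same without the last term.

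*(d) Coordinatewise maps.* A continuous function of at most linear growth, applied to regular vectors, gives a regular vector. By (a), we may cut the function off outside a large box. We then approximate it uniformly by a smooth compactly supported function. The latter is Lipschitz, so we may substitute sufficiently accurate simple programs for its arguments.

*(e) Updates.* Suppose all forward and backward vectors before step $\tau$ are regular, and let $\Delta=W_\tau^l-W_0^l$. By (4.1),
$$\Delta_{ij}=\psi(\mathbf g_i,\mathbf h_j)/m,$$
where $\mathbf g_i$ and $\mathbf h_j$ collect the coordinates of these finitely many vectors. The function $\psi$ is continuous, with $|\psi(\mathbf g,\mathbf h)|\le C\|\mathbf g\|_2\|\mathbf h\|_2$.

Multiply $\psi$ by continuous compactly supported cutoffs in $\mathbf g$ and in $\mathbf h$, each equal to one on a large box. By (a), this changes $\Delta$ arbitrarily little in Frobenius norm, with probability tending to one. Then approximate $\psi$ uniformly by a polynomial on the support of the cutoffs. In this way, $\Delta$ is approximated in Frobenius norm by finite sums $\sum_r u_rw_r^T/m$ whose factors are regular by (d). By (b), $\Delta u$ and $\Delta^Tu$ are regular whenever $u$ is.

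Moreover, entries whose arguments lie in a fixed box are $O(1/m)$, so they are eventually below $B/m$. Thus (a) also gives
$$\|\Delta^{\rm tail}\|_F\to0\quad\text{in probability}. \tag{C.3}$$

**Step 3: Induction along the computation.** If $\sigma'$ is continuous, the map $(z,w)\mapsto\sigma'(z)w$ is covered by (d). Every other operation in the forward pass, the backward pass and the updates is covered by (b)–(e). Hence the trained output at $x$ is regular, and the two dense networks have the same limit.

For ReLU, replace $\sigma'$ by a bounded continuous function that agrees with it outside $[-\rho,\rho]$. The error is at most $C|w\mathbf 1\{|z|\le\rho\}|_m$. Take a continuous function with values in $[0,1]$ that equals one on $[-\rho,\rho]$ and vanishes outside $[-2\rho,2\rho]$. Its average over the coordinates of $z$ is a regular scalar, and it bounds the fraction of coordinates with $|z_i|\le\rho$. By (4.2), its limit tends to zero with $\rho$. Together with (a) for $w$, this makes the error arbitrarily small in both runs. So $\sigma'(z)\odot w$ is regular, and the induction proceeds as before.

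Finally, the bounds on (C.1) used neither bounded activations nor bounded update maps, so Theorem 3.3 applies. With (C.3), it gives
$$\|\Pi_s(W_T^l)-W^l_T\|\le CBk^{-1/4}+C\|(\Delta^l)^{\rm tail}\|_F\to0$$
in probability. By (C.2), the pruned network has the same limit. ∎

## D Proof of Proposition 4.3

In the first part of the proof, constants may depend on $p$, $q$ and $R$. Set $\beta=R/m$ and $t_0=\omega/\sqrt m$. Enlarge $\mathcal C$ by a small ball, so that its size is at most $2R$ and its entries are at most $2\beta$. As in Appendix B.1, we may then assume that there is no tie at the threshold.

The expected numbers of entries with $|W_0|>t_0+\beta$ and with $|W_0|>t_0-\beta$ lie on opposite sides of $s$, at distance of order $m^{3/2}$. Their standard deviations are at most $m$. So with probability tending to one, for every $\Delta$,
$$\Pi_s(W_0+\Delta)=H_t(W_0+\Delta),\qquad t=t_0+\theta,\quad|\theta|\le3\beta .$$
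The matrices $Y^\pm=(\pm\Delta-\theta J)/\beta$ have entries in $[-5,5]$ and range over sets of size at most $5m$. Let $[y]$ denote $y$ clipped to $[-5,5]$, and define entrywise
$$\begin{aligned}
P^\pm(y)&=\mathbf 1\{\pm W_0+\beta[y]>t_0\}-\mathbf 1\{\pm W_0>t_0\},\\
Q^\pm(y)&=\big((\pm W_0+\beta[y]-t_0)_+-(\pm W_0-t_0)_+\big)/(5\beta).
\end{aligned}$$
Since $H_t(w)=\sum_\pm\pm[t\mathbf 1\{\pm w>t\}+(\pm w-t)_+]$, we have
$$H_t(W_0+\Delta)-H_{t_0}(W_0)=\sum_\pm\pm\big[tP^\pm(Y^\pm)+5\beta Q^\pm(Y^\pm)\big]+\theta\operatorname{sign}(H_{t_0}(W_0)).$$
The last term has norm $O(m^{-1/2})$ by (F1). Lemma A.1 applies to $P^\pm$ with $k=C\sqrt m$ and to $Q^\pm$ with $k=m$. Replacing these functions by their means therefore changes the sum by
$$O(tm^{3/8}+\beta m^{3/4})=O(m^{-1/8})$$
in spectral norm, uniformly in $\Delta$.

Let $w$ be distributed as an entry of $W_0$. By symmetry, the resulting matrix has, at a position with update $\delta$, the entry
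$$\mathbb E_wH_t(w+\delta)=\delta\,\mathbb P_w(|w+\delta|>t)+\int_{t-\delta}^{t+\delta}\sqrt m\,r\,p(\sqrt m\,r)\,dr=\delta\big(b+O(m^{-1/2})\big).$$
The remainders have Frobenius norm $O(m^{-1/2})$. This proves the first claim.

For He initialization, integration by parts shows that the entries of $H_{t_0}(W_0)$ have variance $2b/m$. In particular, $b\le1$, and $b\to0$ as $q\to0$. By [28], the norm of an $m\times m$ matrix with i.i.d. centered entries of a fixed law with finite fourth moment is asymptotic to $2\sqrt m$ times their standard deviation. Hence $\|H_{t_0}(W_0)\|\to2\sqrt{2b}$ in probability.

The induction for (C.1) also applies to the He run. With bounded update maps, it places each $\Delta^l$ in a class covered by the first claim. So $\|\Pi_s(W_T^l)\|\le C\sqrt b$ with probability tending to one, where $C$ does not depend on $q$. Since $\sigma$ is Lipschitz and $\sigma(0)=0$, multiplying over the layers gives $\sup_x|\tilde f(x)|\le Cb^{L/2}$. ∎
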